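# A short proof that the He–Jia–Yu operators on sparse Markov equivalence classes are perfect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov equivalence classes of directed acyclic graphs can be sampled by a random walk on the graphs that represent them. He, Jia and Yu constructed such a walk under a bound on the number of edges. Their main theorem states that its set of operators is perfect, that is, valid, distinguishable, reversible and irreducible. In this paper, we give a short proof of the whole theorem. It rests on one observation: if some vertices have the same outside parents and contain no $v$-structure, then every edge among them is reversible. This lets us reverse the four insertion and deletion operators by a single argument, without strong protection or graphical tests of validity. The only results we quote are the Verma–Pearl criterion for Markov equivalence and Dirac's theorem on chordal graphs.

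## 1. Introduction

A directed acyclic graph (DAG) describes conditional independencies among random variables. DAGs that describe the same independencies form a Markov equivalence class, and each class is represented by a completed partially directed acyclic graph (completed PDAG), also called an essential graph [1]. The classes are too numerous to list except on very few vertices, so they are studied by sampling.

He, Jia and Yu [8] proposed a Markov chain for this purpose, driven by six types of local operators. Their Theorem 1 gives four properties of the operators, from which the stationary distribution follows. Its proof passes through nineteen lemmas. Five of them are quoted, including the characterization of essential graphs by Andersson, Madigan and Perlman [1] and Chickering's graphical tests for the validity of five operator types [5]. Most of the work goes into reversibility, which is checked for each type separately.

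Bernstein and Tetali [3] later shortened the irreducibility part, using the characterization in [1] to lead every completed PDAG to the empty graph. We know of no other proof of the reversibility part. The Insert and Delete operators of greedy equivalence search are known to be mutually inverse [6, 10, 13], but they form a different operator set.

In this paper, we prove all four properties directly from the definitions. We use none of the lemmas proved in [8] or [5], and we prove the few structural facts about completed PDAGs that we need.

### 1.1. Markov equivalence classes and completed PDAGs

All graphs have the same $p$ vertices and at most one edge on each pair of vertices. An edge is either undirected, $x-y$, or an *arrow*, $x\to y$. In the second case $x$ is a *parent* of $y$, and $y$ is a *child* of $x$. The *skeleton* is obtained by forgetting directions. A *clique* is a possibly empty set of pairwise adjacent vertices.

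A *$v$-structure* is a configuration $a\to u\leftarrow b$ with $a$ and $b$ nonadjacent. Its *head* is $u$ and its *tails* are $a$ and $b$. An edge or a $v$-structure is *inside* a set $K$ if all its vertices belong to $K$.

**Lemma 1** (Verma and Pearl [12]). *The Markov equivalence class of a DAG consists of all DAGs that share its skeleton and its set of $v$-structures.*

**Definition 1** (Completed PDAG). The completed PDAG $\mathcal C$ of a class has the skeleton of the class. It contains $x\to y$ when every member does, and its other edges are undirected. We write $[\mathcal C]$ for the class.

Thus $\mathcal C$ has the same $v$-structures as each member of $[\mathcal C]$, and it is determined by them and its skeleton. The *chain components* of $\mathcal C$ are the vertex sets of the connected components left when all arrows are erased. We write $\Pi_x$ for the set of parents of $x$ in $\mathcal C$, and $N_{xy}$ for the set of vertices $w$ with $x-w-y$ in $\mathcal C$.

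### 1.2. Operators on completed PDAGs

There are six types of operators on $\mathcal C$:

- InsertU $x-y$ and InsertD $x\to y$ add the named edge between two nonadjacent vertices.
- DeleteU $x-y$ and DeleteD $x\to y$ remove the named edge of $\mathcal C$.
- For nonadjacent $x$ and $y$, MakeV $x\to z\leftarrow y$ replaces $x-z-y$ by $x\to z\leftarrow y$, and RemoveV $x\to z\leftarrow y$ does the converse.

Except for InsertD and DeleteD, exchanging $x$ and $y$ gives the same operator. The graph produced by the change is the *modified graph*. A *consistent extension* of a graph $\mathcal P$ is a DAG that has the skeleton and the $v$-structures of $\mathcal P$ and contains all its arrows.

**Definition 2** (Valid operator [5, 8]). Suppose that the modified graph of an operator has a consistent extension. The completed PDAG $\mathcal C'$ of that extension is the *result* of the operator. The operator is *valid* if it has a result and each edge that it inserts or replaces appears in $\mathcal C'$ exactly as in the modified graph.

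By Lemma 1, the result does not depend on the extension chosen.

Section 2 recalls perfect operator sets. Section 3 states the theorem and outlines the proof, and Section 4 notes two by-products. The complete proof is in the Appendix.

## 2. Perfect sets of operators and reversible Markov chains

Let $\mathcal S$ be a set of completed PDAGs. For each $\mathcal C\in\mathcal S$, let $\mathcal O_{\mathcal C}$ be a set of operators on $\mathcal C$, and put $\mathcal O=\bigcup_{\mathcal C\in\mathcal S}\mathcal O_{\mathcal C}$.

**Definition 3** (Perfect set [8]). The set $\mathcal O$ is *perfect* if it has the following properties.

1. *Validity.* Each operator in $\mathcal O_{\mathcal C}$ is valid, and its result lies in $\mathcal S\setminus\{\mathcal C\}$.
2. *Distinguishability.* No two operators in $\mathcal O_{\mathcal C}$ have the same result.
3. *Reversibility.* If an operator in $\mathcal O_{\mathcal C}$ has result $\mathcal C'$, then some operator in $\mathcal O_{\mathcal C'}$ has result $\mathcal C$.
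4. *Irreducibility.* Every element of $\mathcal S$ can be reached from every other by operators in $\mathcal O$.

Consider the chain that moves from $\mathcal C$ by a uniformly chosen operator in $\mathcal O_{\mathcal C}$. If $\mathcal O$ is perfect and $|\mathcal S|\ge2$, this is the simple random walk on a connected undirected graph. It is therefore reversible, with stationary probabilities proportional to $|\mathcal O_{\mathcal C}|$.

## 3. A perfect set of operators under sparsity constraints

Let $\mathcal S_p^n$ be the set of completed PDAGs on the $p$ vertices with at most $n$ edges.

### 3.1. The operator set on $\mathcal S_p^n$

**Definition 4** ([8], Definition 9). For $\mathcal C\in\mathcal S_p^n$, the set $\mathcal O_{\mathcal C}$ consists of the operators below. Insertions are included only when $\mathcal C$ has fewer than $n$ edges.

(a) Every valid InsertU $x-y$ satisfying **(iu₃)**: the result contains $x\to u$ and $y\to u$ for each common child $u$ of $x$ and $y$ in $\mathcal C$.

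(b) Every valid DeleteU.

(c) Every valid InsertD $x\to y$ satisfying **(id₃)**: the result contains $y\to u$ for each common child $u$ of $x$ and $y$ in $\mathcal C$.

(d) Every valid DeleteD $x\to y$ satisfying **(dd₂)**: the result contains $v\to y$ for each $v\in\Pi_y\setminus\Pi_x$ other than $x$.

(e) Every valid MakeV.

(f) Every RemoveV $x\to z\leftarrow y$ satisfying

- **(rv₁)** $\Pi_x=\Pi_y$;
- **(rv₂)** $\Pi_z\setminus\{x,y\}=\Pi_x\cup N_{xy}$;
- **(rv₃)** each undirected path from $x$ to $y$ meets $N_{xy}$.

The labels are those of [8]. The exception $v\ne x$ in (d) is implicit there, since $x\to y$ is the deleted edge; see Example 4 of [9].

**Theorem 1** (He, Jia and Yu [8]). *For all $p$ and $n$, the set $\mathcal O$ given by Definition 4 is perfect on $\mathcal S_p^n$.*

### 3.2. Outline of the proof

**Definition 5** (Module and block). A vertex set $K$ is a *module* of a DAG if all vertices of $K$ have the same parents outside $K$. A module with no $v$-structure inside it is a *block*.

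A block need not be connected, and nothing is required of its children. Whether $K$ is a block depends only on the parent sets of its vertices. A block of two adjacent vertices is a covered edge in the sense of Chickering [4].

We show that an edge of a DAG is undirected in the completed PDAG exactly when it lies inside a block. This replaces the tracking of orientations through the graph after each operator. An insertion or deletion on the pair $\{x,y\}$ leaves only two cases, according to whether $x$ and $y$ share a chain component. RemoveV is handled by turning one module into a block, and MakeV by cutting a block out of one module.

## 4. Conclusions and discussion

The proof shows that Theorem 1 does not depend on graphical tests of validity, although those tests remain useful for running the chain. It also gives two further facts.

First, the edge bound serves only to keep the walk in its state space. It may be replaced by any property of the skeleton that survives edge deletion, with insertions allowed when the new skeleton has the property. This includes the degree bound suggested in [8].

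Second, the conditions in Definition 4 are necessary for reversibility. Suppose that a valid operator $o$ is undone by a valid operator $o'$. Comparing skeletons and $v$-structures shows that each restores the edges changed by the other. The proofs of Lemma 6 (Step 3) and Lemma 7, applied to $o'$, then derive the labeled conditions for $o$ from the validity of $o'$ alone. So $\mathcal O$ is the largest valid reversible set of operators of these six types on $\mathcal S_p^n$.

## Appendix: Preliminary results and proof of Theorem 1

Appendix A.1 proves the facts about blocks, and Appendix A.2 applies them to the operators.

### A.1. Three preliminary results

An undirected graph is *chordal* if it has no chordless cycle of length at least four. An ordering of its vertices is *perfect* if directing each edge towards its later end creates no $v$-structure. The first lemma is classical, and it is also used to study operators in [2, 5].

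**Lemma 2.**

(i) *In a DAG, every chordless cycle of the skeleton of length at least four carries a $v$-structure. In particular, a DAG without $v$-structures has a chordal skeleton.*

(ii) *In a chordal graph, any ordering of a clique $Q$ is the beginning of a perfect ordering.*

*Proof.* For (i), the last vertex of the cycle in a topological order is the head of a $v$-structure.

For (ii), call a vertex simplicial if its neighbors form a clique. Dirac's theorem [7] states that a chordal graph is complete or has two nonadjacent simplicial vertices. So, unless $Q$ is the whole vertex set, there is a simplicial vertex outside $Q$. Put it last and use induction. ∎

**Lemma 3.** *Let $K$ be a module of a DAG $\mathcal D$.*

(i) *A $v$-structure with head in $K$ has both tails in $K$ or both outside $K$.*

(ii) *Any acyclic reorientation of the edges inside $K$ gives a DAG in which $K$ is still a module. The $v$-structures that are not inside $K$ do not change.*

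*Proof.* (i) A tail outside $K$ would be a parent of a tail in $K$.

(ii) A directed cycle in the new graph must meet both $K$ and its complement. It then contains a segment $u\to w_1\to\cdots\to w_k\to v$ with $u,v\in K$, $k\ge1$ and all $w_i\notin K$. These arrows belong to $\mathcal D$. So does $w_k\to u$, because $K$ is a module. This gives a directed cycle in $\mathcal D$, which is impossible.

Parents outside $K$ do not change, so $K$ remains a module. By (i), in either DAG a $v$-structure that is not inside $K$ uses no edge inside $K$. ∎

Parts (i) and (iii) of the next lemma are known from [1]. Part (ii) is closely related to Studený's legal merging of components [11].

**Lemma 4** (Blocks). *Let $\mathcal D\in[\mathcal C]$.*

(i) *Each chain component of $\mathcal C$ is a block of $\mathcal D$.*

(ii) *If $B$ is a block of $\mathcal D$, then the edges inside $B$ are undirected in $\mathcal C$, and all vertices of $B$ have the same parents in $\mathcal C$.*

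(iii) *Orienting each chain component of $\mathcal C$ acyclically, with no $v$-structure inside it, gives a member of $[\mathcal C]$.*

*Proof.* (i) Let $K$ be a chain component, and suppose that $w\to u-v$ in $\mathcal C$ with $u,v\in K$. Choose $\mathcal D_1,\mathcal D_2\in[\mathcal C]$ containing $u\to v$ and $v\to u$, respectively. Then $w$ and $v$ are adjacent, since otherwise $w\to u\leftarrow v$ would be a $v$-structure of $\mathcal D_2$ but not of $\mathcal D_1$. By acyclicity, $w\to v$ in $\mathcal D_1$.

All edges between $K$ and its complement are directed in $\mathcal C$. So if $w\notin K$, then $w\to v$ in $\mathcal C$. As $K$ is connected, it is a module of $\mathcal D$.

If $a\to u\leftarrow b$ is a $v$-structure, taking $w=a$ and $w=b$ above shows that $a\to v\leftarrow b$ is one too. By connectedness, $a$ is a parent of every vertex of $K$, so $a\notin K$. Hence $K$ is a block.

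(ii) By Lemma 2, the skeleton on $B$ has a perfect ordering that begins with the two ends of any given edge, in either order. By Lemma 3, reorienting $B$ in this way gives a member of $[\mathcal C]$. This proves the first claim.

Next, the union of two blocks with a common vertex $v$ is a block. Indeed, each vertex of the union has the same parents outside it as $v$. If a $v$-structure has its head in one of the blocks, then its tails lie outside that block by Lemma 3(i). They are therefore the tails of a $v$-structure with head $v$, and so lie outside both blocks.

Now let $u,v\in B$ and $w\to u$ in $\mathcal C$. By the first claim $w\notin B$, so $w\to v$ in $\mathcal D$. If $w-v$ in $\mathcal C$, then the union of $B$ and the chain component of $v$ is a block containing $w$ and $u$. This contradicts the first claim, so $w\to v$ in $\mathcal C$.

(iii) Start from $\mathcal D$ and reorient one component at a time. By (i) and Lemma 3, each step stays in $[\mathcal C]$. ∎

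In particular, chain components are chordal, and an edge of $\mathcal C$ is undirected exactly when its ends share a chain component. Moreover,

$$\Pi_u=\Pi_v\quad\text{whenever $u$ and $v$ share a chain component.}\tag{A.1}$$

### A.2. Proof of Theorem 1

We divide Theorem 1 into three statements.

**Theorem 2.** *$\mathcal O$ is valid and distinguishable.*

**Theorem 3.** *$\mathcal O$ is reversible.*

**Theorem 4.** *$\mathcal O$ is irreducible.*

Throughout, $o\in\mathcal O_{\mathcal C}$ has modified graph $\mathcal P$. Once $o$ is known to be valid, $\mathcal D'$ denotes a consistent extension of $\mathcal P$, and $\mathcal C'$ denotes the result. Thus $\mathcal P$, $\mathcal D'$ and $\mathcal C'$ have the same skeleton and $v$-structures, and $\mathcal D'$ contains the arrows of the other two. The symbols $\Pi'$ and $N'$ refer to $\mathcal C'$.

We will use the following fact:

$$\text{MakeV adds, and RemoveV removes, exactly the $v$-structure } x\to z\leftarrow y.\tag{A.2}$$

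It holds because each vertex of $\Pi_z\setminus\{x,y\}$ is adjacent to both $x$ and $y$. For MakeV this follows from (A.1), and for RemoveV from (rv₁) and (rv₂).

RemoveV is the only type whose validity is not assumed in Definition 4.

**Lemma 5.** *If $o$ is RemoveV $x\to z\leftarrow y$, then $o$ is valid, and some member of $[\mathcal C]$ contains all arrows of $\mathcal C'$.*

*Proof.* Let $L$ be the union of the chain components of $x$ and $y$, and let $M=L\cup\{z\}$. By (rv₁) and (A.1), every vertex of $L$ has parent set $\Pi_x$ in $\mathcal C$. Hence $\Pi_x$ is disjoint from $M$, and $z\notin L$. It follows that $\mathcal C$ induces an undirected chordal graph on $L$, and that every edge between $L$ and $z$ points to $z$. By (rv₂),

$$\Pi_z\cap L=N_{xy}\cup\{x,y\},\qquad \Pi_z\setminus L=\Pi_x .$$

The set $N_{xy}$ is a clique, since two nonadjacent members would form a chordless four-cycle with $x$ and $y$. So $\{x,y\}$ is the only nonadjacent pair in $\Pi_z\cap L$.

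The skeleton on $M$ is chordal. Indeed, a chordless cycle of length at least four would have to pass through $z$, between $x$ and $y$. The rest of it would be an undirected path from $x$ to $y$. By (rv₃) this path meets $N_{xy}$, which gives a chord to $z$.

By Lemmas 2 and 4(iii), choose $\mathcal D\in[\mathcal C]$ in which $z$ comes first in its chain component. The parent set of $z$ in $\mathcal D$ is then $\Pi_z$, so $M$ is a module of $\mathcal D$. The only $v$-structure inside $M$ is $x\to z\leftarrow y$.

Reorient $M$ by a perfect ordering that begins with $N_{xy}$, and call the new DAG $\mathcal D'$. It contains all arrows of $\mathcal P$, because those inside $M$ run from $N_{xy}$ to $z$. By Lemma 3 and (A.2), it is a consistent extension of $\mathcal P$.

Since $M$ is a block of $\mathcal D'$, all edges inside $M$ are undirected in $\mathcal C'$. Thus $x-z-y$ appears in $\mathcal C'$, and $o$ is valid. On all other edges $\mathcal D$ agrees with $\mathcal D'$, so $\mathcal D$ contains the arrows of $\mathcal C'$. ∎

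*Proof of Theorem 2.* Every $o\in\mathcal O_{\mathcal C}$ is valid, by Definition 4 or Lemma 5, and its result has at most $n$ edges.

An insertion or deletion changes the skeleton on exactly one pair. It is identified by the edge that $\mathcal C'$ or $\mathcal C$, respectively, has on that pair. A MakeV or RemoveV keeps the skeleton and is identified by the one $v$-structure gained or lost. Hence $\mathcal C'\ne\mathcal C$, and $\mathcal C'$ determines $o$. ∎

We turn to reversibility. Since $o$ is valid, there is an *opposite operator* $o'$ on $\mathcal C'$ that restores the changed pairs to their state in $\mathcal C$. Its modified graph $\mathcal P'$ has the skeleton of $\mathcal C$. To show that $o'$ is valid with result $\mathcal C$, it suffices to check two conditions:

- **(R1)** Some $\mathcal D\in[\mathcal C]$ contains all arrows of $\mathcal P'$.
- **(R2)** Every $v$-structure of $\mathcal C$ is a $v$-structure of $\mathcal P'$.

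Indeed, (R1) gives the converse of (R2), so $\mathcal D$ is a consistent extension of $\mathcal P'$. The restored edges appear in $\mathcal C$ by construction.

**Lemma 6.** *If $o$ is an insertion or a deletion, then $o'$ belongs to $\mathcal O_{\mathcal C'}$ and has result $\mathcal C$.*

**Lemma 7.** *The same holds if $o$ is a RemoveV or a MakeV.*

*Proof of Theorem 3.* Lemmas 6 and 7 cover all six types. ∎

*Proof of Lemma 6.* Let the edge inserted or deleted be $x-y$ or $x\to y$.

*Step 1: condition (R1).* Inside any chain component of $\mathcal C$, the graph $\mathcal P$ has at most one arrow. So $\mathcal D'$ has no $v$-structure inside such a component. There are two cases.

(a) *$x$ and $y$ share a chain component of $\mathcal C$.* The arrows of $\mathcal D'$ between different components are exactly the arrows of $\mathcal C$. So each component is a block of $\mathcal D'$. By Lemma 4(ii), every arrow of $\mathcal C'$ joins different components and is thus an arrow of $\mathcal C$. Any $\mathcal D\in[\mathcal C]$ satisfies (R1).

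(b) *$x$ and $y$ lie in different chain components of $\mathcal C$.* Obtain $\mathcal D$ from $\mathcal D'$ by restoring the pair $\{x,y\}$ to its state in $\mathcal C$, which is an arrow or no edge. By Lemma 4(iii), $\mathcal D\in[\mathcal C]$. It contains the arrows of $\mathcal P'$ because $\mathcal D'$ contains those of $\mathcal C'$.

*Step 2: condition (R2).* A $v$-structure of $\mathcal C$ that does not contain both $x$ and $y$ passes to $\mathcal P$, then to $\mathcal C'$, then to $\mathcal P'$. One that contains both has one of two forms.

- It is $x\to u\leftarrow y$, and $o$ is an insertion. For InsertU, both arrows lie in $\mathcal C'$ by (iu₃). For InsertD, validity and (id₃) give $x\to y\to u$ in $\mathcal C'$, and acyclicity forces $x\to u$ in every member of $[\mathcal C']$.
- It is $x\to y\leftarrow v$, and $o$ is DeleteD $x\to y$. Then $v\to y$ lies in $\mathcal C'$ by (dd₂).

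Either way it belongs to $\mathcal P'$. So $o'$ is valid with result $\mathcal C$.

*Step 3: the remaining conditions on $o'$.* If $o'$ is DeleteU, there are none.

If $o'$ is an insertion, then $o$ is a deletion, so $\mathcal C'$ has fewer than $n$ edges. A common child $u$ of $x$ and $y$ in $\mathcal C'$ gives a $v$-structure $x\to u\leftarrow y$ of $\mathcal C'$, hence of $\mathcal P$. Both its arrows therefore lie in $\mathcal C$, which proves (iu₃) or (id₃).

Finally, let $o'$ be DeleteD $x\to y$. This arrow lies in $\mathcal C'$ but not in $\mathcal C$, so case (b) applies, and $\mathcal D$ is $\mathcal D'$ without $x\to y$. Suppose that $v\ne x$ and that $v\to y$ lies in $\mathcal C'$ but not in $\mathcal C$. For (dd₂), we must show that $v\to x$ lies in $\mathcal C'$.

Since $v\to y$ is in $\mathcal D$, we have $v-y$ in $\mathcal C$. The vertices $v$ and $x$ are adjacent, as otherwise $x\to y\leftarrow v$ would be a $v$-structure of $\mathcal C'$ but not of $\mathcal P$. They lie in different chain components of $\mathcal C$, and $x\to v$ would give $x\to y$ in $\mathcal C$ by (A.1). Hence $v\to x$ in $\mathcal C$, and so in $\mathcal D'$.

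Let $B$ be the chain component of $x$ in $\mathcal C'$. It is a block of $\mathcal D'$ that does not contain $y$. Only $y$ has different parents in $\mathcal D$ and $\mathcal D'$, so $B$ is also a block of $\mathcal D$. Since $v\to x$ in $\mathcal C$, Lemma 4(ii) gives $v\notin B$. Thus $v\to x$ in $\mathcal C'$. ∎

*Proof of Lemma 7.* If $o$ is a RemoveV, then Lemma 5 gives (R1) and (A.2) gives (R2). Nothing more is required of the MakeV operator $o'$.

Let $o$ be MakeV $x\to z\leftarrow y$. It suffices to prove (rv₁)–(rv₃) in $\mathcal C'$. Then $o'$ belongs to $\mathcal O_{\mathcal C'}$, is valid by Lemma 5, and has result $\mathcal C$ by (A.2).

The chain component $K$ of $\mathcal C$ that contains $x,z,y$ is a module of $\mathcal D'$. The only $v$-structure of $\mathcal D'$ inside it is $x\to z\leftarrow y$. So the vertices of $K$ that precede $z$ in a fixed topological order of $\mathcal D'$ form a block $B$ of $\mathcal D'$. It contains $x$ and $y$, and Lemma 4(ii) gives (rv₁).

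Let $w\in\Pi'_z\setminus\{x,y\}$. If $w\in K$, then $w\in B$, and $w$ is adjacent to $x$ and $y$ because there is no second $v$-structure inside $K$. Hence $w\in N'_{xy}$. If $w\notin K$, then $w$ is a parent of $x$ and $y$ in $\mathcal D'$. By (rv₁), these two edges are both directed or both undirected in $\mathcal C'$. Therefore

$$\Pi'_z\setminus\{x,y\}\subseteq\Pi'_x\cup N'_{xy}.\tag{A.3}$$

Now consider a path from $x$ to $y$ in $\mathcal C'$ that is undirected or has the form $x\leftarrow w\to y$. We claim that *some interior vertex of the path lies in $\Pi'_z$.*

Chords of an undirected path are undirected, so we may assume that the path has no chord. It avoids $z$, and adding $z$ closes a cycle of length at least four. In $\mathcal C'$, only $z$ receives two arrows of this cycle. By (A.2), the cycle carries no $v$-structure of $\mathcal C$. By Lemma 2(i), applied to a member of $[\mathcal C]$, it has a chord.

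This chord joins $z$ to an interior vertex $w$. In $\mathcal C'$, either $w\to x$ or $w$ shares a chain component with $x$. The chord is not $w-z$, since (A.1) would give $x\to w$. It is not $z\to w$, since that would give the cycle $z\to w\to x\to z$ or, by (A.1), the arrow $z\to x$. So $w\to z$, as claimed.

For paths of length two, the claim and (rv₁) give the reverse inclusion in (A.3). This proves (rv₂). For an arbitrary undirected path, the claim and (A.3) give an interior vertex in $\Pi'_x\cup N'_{xy}$. That vertex shares a chain component of $\mathcal C'$ with $x$, so it lies in $N'_{xy}$. This proves (rv₃). ∎

*Proof of Theorem 4.* By Theorem 3, it suffices to lead every $\mathcal C\in\mathcal S_p^n$ to the graph without edges. We use the same three kinds of moves as [8]. Suppose that $\mathcal C$ has an edge, and fix $\mathcal D\in[\mathcal C]$ with a topological order.

*Case 1: $\mathcal C$ has an undirected edge.* Let $y$ be the last vertex on any undirected edge, and let $x-y$ be such an edge. Deleting it from $\mathcal D$ can create only $v$-structures $x\to u\leftarrow y$. Here $u$ comes after $y$, so both arrows lie in $\mathcal C$. The new DAG is therefore a consistent extension of $\mathcal C$ without $x-y$, and DeleteU $x-y$ belongs to $\mathcal O_{\mathcal C}$.

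*Case 2: $\mathcal C=\mathcal D$.* Let $z$ be the first vertex that has a parent. Its parents have no parents, so they are pairwise nonadjacent. There are at least two of them, since a sole parent would form a block with $z$ and give an undirected edge.

- If there are exactly two, $x$ and $y$, then RemoveV $x\to z\leftarrow y$ belongs to $\mathcal O_{\mathcal C}$. Both sides of (rv₁) and (rv₂) are empty, and there is no undirected path.
- If there are at least three, then DeleteD $x\to z$ belongs to $\mathcal O_{\mathcal C}$ for any parent $x$. The modified graph is a DAG and is its own consistent extension. Each remaining arrow into $z$ lies in a $v$-structure, which gives (dd₂).

Each of these moves removes an edge, or keeps the skeleton and removes a $v$-structure. So the process ends, and it can end only at the graph without edges. ∎

Theorems 2, 3 and 4 together prove Theorem 1.
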